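# Three Candidates Suffice: A Dichotomy for Attacking Elections under Recounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recounting game of Elkind et al., an attacker alters ballots in some districts of a plurality election, and a defender then restores a few of these districts. The known hardness proofs for this game need either many candidates or numbers written in binary. Gowda, Misra and Patel asked what happens when the input is unary and the parameter is the number of candidates. We classify the attacker's problem on unary input for every fixed number $m$ of candidates and every fixed number $r$ of recounts. Under Plurality over Voters it is NP-complete if $m\ge3$ and $r\ge2$. Under weighted Plurality over Districts it is NP-complete if $m\ge3$ and $r\ge3$. All other cases are solvable in polynomial time. We also show that, on unary input, the defender's problem is W[1]-hard in the number of candidates under both rules.

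## 1 Introduction

A recount can repair a corrupted election, and the prospect of one can make an attack harder to plan. Elkind et al. [5] model this as a two-stage game. An attacker changes votes in at most $B_\mathcal A$ districts in order to elect a candidate $p$. A defender then restores at most $B_\mathcal D$ districts, aiming for a winner with as much true support as possible. The winner is determined by total votes (*Plurality over Voters*, PV) or by the total weight of the districts won (*Plurality over Districts*, PD). The attacker's problems are called PV-Man and PD-Man, and the defender's are called PV-Rec and PD-Rec.

Political elections have few candidates, and time polynomial in the number of voters is a reasonable standard of efficiency. We therefore study the game with few candidates and unary input.

**Known Results.** Elkind et al. [5] prove that all four problems are NP-hard with three candidates and binary input, and also with unary input and unboundedly many candidates. For unary input and a fixed number $m$ of candidates, they solve both recounting problems in polynomial time. Gowda, Misra and Patel [8] prove W[1]- and W[2]-hardness in the players' budgets, again with unboundedly many candidates. They close by raising the case of unary input with parameter $m$. They observe that the dynamic program of [5] is an XP algorithm and ask whether fixed-parameter tractability is possible.

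**Our Contributions.** That dynamic program solves only the defender's problem. Our main result shows that the attacker's problem is not even in XP unless P = NP, and it locates the boundary exactly.

**Theorem 1.** *Fix $m\ge2$ and $r\ge0$, and consider instances with $m$ candidates, $B_\mathcal D=r$, and votes and weights in unary.*

1. *PV-Man is NP-complete if $m\ge3$ and $r\ge2$, and is in P otherwise.*
2. *PD-Man is NP-complete if $m\ge3$ and $r\ge3$, and is in P otherwise.*

*The hardness holds even when $B_\mathcal A$ equals the number of districts.*

The results of [8] cut both ways, since attack and defence are both hard. In the setting of Theorem 1, defending is easy and so is attacking an undefended election. Yet two recounts under PV, or three under PD, make attacking NP-hard.

Our second result answers the question of [8] for recounting.

**Theorem 2.** *With votes and weights in unary, PV-Rec and PD-Rec are W[1]-hard parameterized by $m+B_\mathcal D$. PV-Man and PD-Man are W[1]-hard parameterized by $m+B_\mathcal A$, even when $B_\mathcal D=0$.*

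**Related Work.** The closest precedent for Theorem 1 is the proof by Caprara et al. [3] that knapsack interdiction is NP-complete in unary. Our PD reduction borrows their idea of encoding a graph by Sidon numbers. Under PV the attacker can also perturb each district one vote at a time, so we use a different encoding, by sliding intervals. Its layout of positive and negative clauses resembles that of de Berg and Khosravi [2]. The algorithm for two recounts uses the technique of counting neighbourhoods across a cut [1]. Theorem 2 adapts a standard numerical encoding of cliques; see, for example, [6].

## 2 Preliminaries

We use the model of [5, 8]. There are $m$ candidates, a tie-breaking order $\succ$, and $n$ voters in $k$ districts. District $i$ has a positive integer weight $w_i$. The *score* of a candidate is its number of votes under PV, and the total weight of the districts it wins under PD. The highest score wins. All numbers are given in unary.

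The attacker selects at most $B_\mathcal A$ districts and changes at most $\gamma_i$ votes in each selected district $i$. A *recount* restores at most $B_\mathcal D$ districts. Restoring an unchanged district has no effect, so we allow it. The defender chooses a recount whose winner has the highest true score, breaking ties by $\succ$.

- **Man** asks whether some attack makes $p$ the winner after the defender's response.
- **Rec** asks, given the true and manipulated profiles, whether some recount elects a given candidate $w$.

A *rival* is a candidate who beats $p$ in the true election. An attack succeeds exactly when **no recount elects a rival and some recount elects $p$**.

**Three-candidate instances.** Both NP-hardness proofs use candidates $p\succ b\succ a$, together with $m-3$ idle candidates who have no votes. We track the *margins*
$$X=\operatorname{score}(p)-\operatorname{score}(a),\qquad Y=\operatorname{score}(b)-\operatorname{score}(a).$$
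Immutable *baseline districts* ($\gamma_i=0$), one for each of $a,p,b$, can realize any true margins $(X_0,Y_0)$. We make them large enough that an idle candidate never wins. Then $a$ wins iff $X<0$ and $Y<0$, and $p$ wins iff $X\ge\max(0,Y)$. We will have $Y_0<X_0<0$, so $a$ is the only rival. The *effect* of a district is the change that the attack there causes in $(X,Y)$.

We reduce from Vertex Cover, which is NP-hard even on planar graphs [7], and from Multi-Colored Clique, which is W[1]-hard in the number of color classes [4].

## 3 Plurality over Voters (PV)

We start with the easy cases, which are common to both rules. A *move* is a district together with a nonzero change in the score vector that the attacker can cause there. For fixed $m$, all moves can be listed in polynomial time. An attack is a set of at most $B_\mathcal A$ moves in distinct districts.

**Proposition 3.** *For fixed $m$ and unary input, PV-Man and PD-Man are in P if $m=2$ or $B_\mathcal D\le1$.*

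*Proof.* For $m=2$ the greedy attack is optimal, as noted in [5]. It takes the largest move towards $p$ in each district and keeps the $B_\mathcal A$ largest of these.

Let $B_\mathcal D\le1$. Guess the score vector $s$ after the attack, which must not be won by a rival. Also guess a set $R^\circ$ of at most $B_\mathcal D$ moves whose subtraction from $s$ elects $p$. If $B_\mathcal D\ge1$, delete every move whose subtraction from $s$ elects a rival. It remains to find an attack that uses undeleted moves, contains $R^\circ$, and produces $s$. Dynamic programming over the districts does this, recording the number and the sum of the moves chosen so far. ∎

Next we let the number of candidates be the parameter. A recount transfers votes between candidates, and we can force these transfers to form a circulation.

**Lemma 4.** *On unary input, PV-Rec is W[1]-hard in $m+B_\mathcal D$, and PV-Man with $B_\mathcal D=0$ is W[1]-hard in $m+B_\mathcal A$.*

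*Proof.* Take a Multi-Colored Clique instance with vertices $1,\dots,\nu$ and classes $V_1,\dots,V_h$, where $h\ge3$. Put $\sigma(v)=v+h\nu v^2$. A sum of fewer than $h$ such numbers determines both the sum of the vertices and the sum of their squares.

Form a digraph with a node $o$, a node for each class $i$, and a node for each pair $\{i,j\}$. Its arcs carry the following lists.

| Arc | List |
|---|---|
| $o\to i$ | $(h-1)\sigma(v)$ for $v\in V_i$ |
| $i\to\{i,j\}$ | $\sigma(v)$ for $v\in V_i$ |
| $\{i,j\}\to o$ | $\sigma(u)+\sigma(v)$ for edges $uv$ between $V_i$ and $V_j$ |

A multi-colored clique yields a circulation with values from the lists. Conversely, in such a circulation, the vertices on the arcs leaving $i$ have mean $v$ and mean square $v^2$, where $v$ is the vertex on the entering arc. So they all equal $v$. Conservation at $\{i,j\}$ then says that the vertices chosen in $V_i$ and $V_j$ are adjacent.

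**Candidates:** There is one candidate for each node, and a candidate $w$ who wins all ties.

**Districts:** Number the arcs $1,\dots,B$. Let $F_0$ be the largest list entry and put $F_t=F_0(B+1)^t$. For arc $t$ from $x$ to $y$ and each entry $f$ of its list, create a district with $F_t+f$ voters. They all truly vote for $y$ and are all reported for $x$.

For a sufficiently large $T$, add one unchanged baseline district per candidate so that $w$ has reported score $T$ and node $x$ has reported score
$$s_x=T+\sum_{t\text{ leaving }x}F_t-\sum_{t\text{ entering }x}F_t .$$
Set $B_\mathcal D=B$. All numbers are bounded by a function of $h$ times a polynomial in $\nu$. The nodes always have average score $T$, so $w$ wins iff every node has score exactly $T$.

**Forward Direction.** Recounting the $B$ districts given by a circulation brings every node to $T$.

**Reverse Direction.** Suppose a successful recount uses $n_t$ districts of arc $t$. The score of $x$ differs from $T$ by a signed sum of the terms $(n_t-1)F_t$ over the arcs at $x$, plus a term of absolute value at most $BF_0$. Since $B(F_0+\dots+F_{t-1})<F_t$, the highest nonzero term cannot be cancelled. Hence every $n_t$ equals $1$, and the chosen entries form a circulation.

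**Manipulation.** Let $\mu$ be the number of nodes and put $\Omega=F_B+F_0$. Replace each arc district, whose recount changes the node scores by a vector $\delta$, with a fully manipulable district in which node $x$ has $\Omega-\delta_x$ votes. Each new district has $\mu\Omega$ voters. Taking $T$ large enough, choose the baselines so that $x$ has true score $s_x+B\Omega$ and $p=w$ has true score $T-B\mu\Omega$. Set $B_\mathcal A=B$ and $B_\mathcal D=0$.

The average score is $T$, so $p$ can win only by receiving all the votes of $B$ districts. The resulting scores are those of the corresponding recount above. ∎

We now turn to three candidates and two recounts. A pair of districts is dangerous for the attacker when undoing it makes both margins negative. We will arrange for this to mean that two intervals overlap. Shifting votes between $p$ and $b$ within a district will slide its interval.

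An instance of **Interval Sliding** consists of a budget $Q$ and a list of red and blue closed intervals. The endpoints are integers, the lengths are multiples of three (possibly zero), and all numbers are in unary. A red interval $[l,u]$ and a blue interval $[l',u']$ *clash* if $l<u'$ and $l'<u$. We may slide red intervals to the left and blue intervals to the right by integer distances. The question is whether a total distance of at most $Q$ can leave no clash. Only the final positions matter.

**Lemma 5.** *Interval Sliding is NP-hard.*

*Proof.* Say that pairs $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$. A *two-page embedding* of a graph orders its vertices and splits its edges into two crossing-free sets. Every planar graph has such an embedding after each edge is subdivided at most once, and it can be found in polynomial time [9].

Split each subdivision vertex into two consecutive adjacent vertices, giving each one of its two edges so that no crossing arises. Subdividing an edge twice raises the vertex cover number by exactly one. So it is NP-hard to decide whether a graph with a given two-page embedding has a vertex cover of size at most $\kappa$.

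**Clauses:** For each vertex $v$, in the order of the embedding, take variables $z_{2v-1},z_{2v}$ and clauses $(\neg z_{2v-1})$ and $(z_{2v-1}\vee z_{2v})$. An edge $uv$ gives the clause $(z_{2u-1}\vee z_{2v-1})$ if it is on the first page, and $(\neg z_{2u}\vee\neg z_{2v})$ if it is on the second. No two positive binary clauses cross, and no two negative ones cross.

The minimum number of violated clauses equals the vertex cover number. Given a cover, set $(z_{2v-1},z_{2v})$ to (true, false) on the cover and to (false, true) elsewhere. This violates one clause per cover vertex. Given an assignment, take the vertices that violate one of their own two clauses, and one endpoint for each violated edge clause. These vertices form a cover.

**Ranks:** Let $N$ be the number of variables and let $h$ be one more than the number of clauses. Give the positive binary clauses $(i,j)$, $i<j$, distinct ranks in $\{2,\dots,h\}$. A smaller $i$ gets a higher rank, and for equal $i$ a larger $j$ gets a higher rank. Rank the negative binary clauses in the mirror-image way.

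Put $D=3h$ and $\Lambda=3D$. The red and blue intervals of *rank $\rho$ at site $s$* are, respectively,
$$[s\Lambda-3\rho,\ s\Lambda+D]\qquad\text{and}\qquad[s\Lambda-D,\ s\Lambda+3\rho].$$

**Holes:** For each variable $z_i$ we mark four intervals of this form, called *holes*. They are not part of the list.

- A red hole at site $3i$ has the highest rank of a positive clause containing $z_i$.
- A red hole at site $3i-1$ has the highest rank of a positive clause with smaller index $i$.
- A blue hole at site $3i$ has the highest rank of a negative binary clause containing $z_i$.
- A blue hole at site $3i+1$ has the highest rank of a negative binary clause with larger index $i$.

When there is no such clause, the rank is $1$.

A red interval with the rank of a positive clause $(i,j)$ fits into the red holes at sites $3j$, $3i$ and $3i-1$. It fits into no red hole strictly between $3i$ and $3j$. Indeed, as there are no crossings, a clause defining such a hole either has smaller index greater than $i$, or has the form $(i,j')$ with $j'<j$. In both cases its rank is lower. The mirror statement holds for negative clauses.

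**Intervals:** The *clause intervals* are as follows.

- A positive clause $(i,j)$ contributes a red interval of its rank and $3(j-i)$ blue intervals of rank $1$, all at site $3j$.
- A negative clause $(i,j)$ contributes a blue interval of its rank and $3(j-i)$ red intervals of rank $1$, all at site $3i$.
- A clause $(\neg z_i)$ contributes a blue interval of rank $1$ at site $3i$.

Put $Q=\Lambda\big(\kappa+\sum3(j-i)\big)$, where the sum ranges over the binary clauses.

Finally we add intervals of length zero, called *pegs*. Put $Q+1$ blue pegs on each integer of $[-Q,(3N+2)\Lambda+Q]$ that is not interior to a red hole. Put $Q+1$ red pegs on each such integer that is not interior to a blue hole.

**Forward Direction.** Given an assignment, close the red hole at $3i$ if $z_i$ is false, and close the blue hole there if $z_i$ is true. Slide each clause interval, in its own direction, to the first open hole of its color into which it fits. Leave the pegs in place. No site holds both colors, so there is no clash.

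Consider the cost of a positive clause $(i,j)$, in units of $\Lambda$. If $z_j$ is true, its red interval stays and its blue intervals pay $3(j-i)$. If $z_j$ is false, its blue intervals stay, and its red interval pays $3(j-i)$ when $z_i$ is true and $3(j-i)+1$ otherwise. Negative clauses behave symmetrically. A unit clause pays $1$ if violated and $0$ otherwise. So the total distance is at most $Q$ iff at most $\kappa$ clauses are violated.

**Reverse Direction.** In any solution, one copy of each peg stays in place. Hence every clause interval ends inside a hole of its own color. Its length exceeds $D$, so if that hole is at site $s$, the interval has $s\Lambda$ in its interior. Therefore no site holds clause intervals of both colors.

Set $z_i$ true iff site $3i$ holds a red clause interval. Every clause interval now lies in an open hole, so it has travelled at least as far as in the forward direction. Thus at most $\kappa$ clauses are violated. ∎

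It remains to make the attacker solve this problem. The difficulty is that he could shift the overall margins and so escape all the overlaps at once. We prevent this with one very large district and many identical *anchors*. Some recounts can then be survived only if $b$ has received enough votes, and others only if $p$ has kept enough. The two bounds meet exactly.

**Lemma 6.** *For all fixed $m\ge3$ and $r\ge2$, PV-Man with $m$ candidates, $B_\mathcal D=r$ and $B_\mathcal A=k$ is NP-hard on unary input.*

*Proof.* Take an instance of Interval Sliding. Translate it so that all endpoints exceed $Q$, and add a blue point to the right of everything. This point can absorb any unused budget, so we may require the sliding distances $e_i$ to sum to exactly $Q$.

Let interval $i$ have length $\ell_i$. Let $c_i$ be its right endpoint if it is red, and minus its left endpoint if it is blue. Put $t_i=c_i-e_i$. There is no clash iff
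$$t_i+t_j\le0\quad\text{or}\quad t_i+t_j\ge\ell_i+\ell_j\qquad\text{for all }i\ne j.\tag{1}$$
For opposite colors this is the definition. For equal colors it holds automatically, because all endpoints stay positive.

**Districts:** Put
$$G=Q+\max_i(|c_i|+\ell_i),\qquad J=(12r+2)G,\qquad (X^*,Y^*)=\big((2r-6)G,\ 4rG\big).$$
All districts except the baselines are fully manipulable. An *ordinary* district has $\alpha$ votes for $a$, $\pi$ votes for $p$, and no others. Giving all its votes to $b$ has effect $(\bar x,\bar y)=(\alpha-\pi,\,2\alpha+\pi)$. The set $O$ of ordinary districts is as follows.

| Kind | Number | $\alpha$ | $\pi$ | $(\bar x,\bar y)$ |
|---|---|---|---|---|
| item $i$ | one per interval | $G+\ell_i/3$ | $2G+c_i-2\ell_i/3$ | $(-G+\ell_i-c_i,\ 4G+c_i)$ |
| anchor | $Q+3r$ | $4rG$ | $(4r+2)G$ | $(-2G,\ J)$ |
| bait | $r-2$ | $2G$ | $0$ | $(2G,\ 4G)$ |

There is also a *key* district $K$. Put $\bar y_K=Y^*-(r-1)J$, which is negative. District $K$ has $\alpha_K$ votes for $a$ and $\alpha_K-\bar y_K$ votes for $b$, with $\alpha_K\ge0$ chosen below. Giving all its votes to $p$ has effect $(\bar x_K,\bar y_K)$, where $\bar x_K=3\alpha_K-\bar y_K$.

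**True margins:** Set
$$X_0=X^*-Q-\bar x_K-\sum_{d\in O}\bar x_d,\qquad Y_0=Y^*+Q-\bar y_K-\sum_{d\in O}\bar y_d .$$
The value $Y_0$ does not depend on $\alpha_K$, and $Y_0\le Q+(r-1)J-(Q+3r)J<\bar y_K$. For $\alpha_K=0$ we have $X_0\ge\bar y_K-2G-Q+2G(Q+3r)\ge\bar y_K$. Each unit of $\alpha_K$ lowers $X_0$ by three, so we can choose $\alpha_K$ with $1\le X_0-Y_0\le3$. Then $Y_0<X_0<0$. All numbers are polynomially bounded.

**Possible effects:** Write $(x_d,y_d)$ for the effect of district $d$ in an arbitrary attack, and $X(R),Y(R)$ for the margins after a recount $R$.

Suppose an ordinary district reports $a',p',b'$ votes for $a,p,b$. Then $x_d=\bar x_d+p'-a'$. Its *shortfall* $e_d:=\bar y_d-y_d$ equals $(\alpha_d+\pi_d-b')+a'$, which is at least $p'+2a'$. Hence
$$|x_d-\bar x_d|\le e_d,\qquad x_d+y_d\le\bar x_d+\bar y_d,\qquad x_d\le2\alpha_d .\tag{2}$$
Similarly $x_K+y_K\le\bar x_K+\bar y_K$ and $x_K\le\bar x_K$, and the latter is an equality only if all votes of $K$ go to $p$.

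**Forward Direction.** Take a solution $(e_i)$ with sum $Q$. In item $i$, leave $e_i\le\pi_i$ votes with $p$ and give the rest to $b$. The effect is $(-G+\ell_i-t_i,\ 4G+t_i)$, whose coordinates are at most $0$ and $5G$, respectively. Give all votes of the anchors and baits to $b$, and all votes of $K$ to $p$. The margins become $(X^*,Y^*)$. Consider a recount $R$.

- If $K\in R$, then $Y(R)\ge Y^*-\bar y_K-(r-1)J=0$.
- If $K\notin R$, and $R$ contains an anchor or misses a bait, then $X(R)\ge X^*-2G(r-2)+2G=0$.
- Otherwise $R$ consists of all the baits and at most two items. Undoing the baits leaves margins $(-2G,8G)$. With at most one item, $Y(R)>0$. With two items $i,j$, the margins are
$$(t_i+t_j-\ell_i-\ell_j,\ -t_i-t_j),\tag{3}$$
and one of them is nonnegative by (1).

So $a$ never wins. Recounting the baits and one anchor gives margins $(0,8G-J)$ and elects $p$.

**Reverse Direction.** Fix a successful attack.

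*Step 1: $X(R)<0$ whenever $K\in R$.* Each anchor has $\pi\ge J/3$, so $\sum_O\pi_d\ge Q+rJ$. By (2),
$$X(R)\le X_0+\sum_O2\alpha_d\le Y_0+3+\sum_O(\bar y_d-\pi_d)=3+Q+(r-1)J-\sum_O\pi_d<0 .$$

*Step 2: $\sum_Oe_d\le Q$.* Let $R$ consist of $K$ and any $r-1$ anchors. Since $a$ does not win, Step 1 gives
$$0\le Y(R)=Q-\sum_{d\in O\setminus R}e_d .$$
Shortfalls are nonnegative integers, and $Q+2r+1$ anchors lie outside $R$. So at least $r-1$ anchors have shortfall zero. Applying the same inequality with these anchors in $R$ proves the claim. In particular, (2) gives $|x_d|\le3G$ for all $d\in O$.

*Step 3: the margins are forced.* Let $R$ consist of the baits and any one anchor. Some recount $R^\circ$ elects $p$, so $X(R^\circ)\ge0$, and $K\notin R^\circ$ by Step 1. The two recounts differ in at most $2r$ ordinary districts, so $X(R)\ge-6rG$. The bounds on $x_d+y_d$ give $X(R)+Y(R)\le8G-J$. Therefore
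$$Y(R)\le8G-J+6rG=(6-6r)G<0 .$$
Since $a$ does not win, we obtain
$$0\le X(R)=-Q+(x_K-\bar x_K)+\sum_{d\in O\setminus R}(x_d-\bar x_d)\le-Q+\sum_{d\in O\setminus R}e_d\le0 .$$
So equality holds throughout, for every choice of the anchor. It follows that all votes of $K$ go to $p$, that all baits and anchors have shortfall zero, and that the items satisfy $x_i=\bar x_i+e_i$ and $\sum_ie_i=Q$.

The effects thus have exactly the form used in the forward direction. Recounting the baits and two items gives the margins (3). As $a$ never wins, the distances $e_i$ satisfy (1). ∎

For fixed $r$, both manipulation problems are in NP, since we can guess the attack and try every recount. Proposition 3 and Lemma 6 therefore prove Theorem 1(1).

## 4 Plurality over Districts (PD)

Under PD, a move transfers the whole weight of a district from one candidate to another. This leaves so few patterns of conflict between pairs of moves that two recounts can be handled efficiently.

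**Proposition 7.** *For fixed $m$ and unary input, PD-Man with $B_\mathcal D=2$ is in P.*

*Proof.* We may assume that a rival exists. To remove ties, add distinct offsets in $[0,1)$ to the scores, with larger offsets for candidates favored by $\succ$. Guess $s$ and $R^\circ$ and delete moves as in Proposition 3. Two moves $\delta,\delta'$ in different districts *conflict* if a rival wins $s-\delta-\delta'$. The attack must now also avoid conflicts.

Let $c$ be the winner of $s$, let $a^*$ be the rival with the highest score in $s$, and put $\theta=s_c-s_{a^*}$. Note that $\theta$ is not an integer. Put $\sigma_i=-w_i$ if $c$ is the true winner of district $i$, and $\sigma_i=w_i$ otherwise. Number the districts in nondecreasing order of $|\sigma_i-\theta/2|$.

The *type* of a move is the pair (true winner, new winner). Call a relation between two sets *nested* if the neighbourhoods on one side form a chain under inclusion. The same then holds on the other side. An inequality $f(\delta)+g(\delta')<0$ defines a nested relation, and adding conditions that each involve only one side keeps it nested.

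*Claim. Fix an index $j$, a rival $a$ and two types. Let $\delta$ range over moves of the first type in districts $i\le j$, and $\delta'$ over moves of the second type in districts $i'>j$. The relation "$a$ wins $s-\delta-\delta'$" is nested.*

Suppose first that $a$ occurs in one of the types. Increasing the weight of that move changes all the leads of $a$ in the same direction, so the relation is nested.

Otherwise $a$ keeps the score $s_a$, and wins iff every other candidate ends below $s_a$. Each candidate contributes one linear inequality, which involves both moves only if that candidate occurs in both types. So we are done unless both types consist of the same two candidates.

In that case, assume that the relation is nonempty. Candidate $c$ must lose weight, so it is one of the two, and nobody else loses weight. This forces $a=a^*$. The inequality for $c$ is then
$$(\sigma_i-\theta/2)+(\sigma_{i'}-\theta/2)>0 .$$
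The left side is nonzero, and its second term is at least as large in absolute value as its first. So the inequality is equivalent to $\sigma_{i'}>\theta/2$, which involves only $\delta'$. A single inequality involving both moves remains, and the claim follows.

Given moves chosen in the first $j$ districts, call a later move *blocked* if it conflicts with one of them. For each rival and each pair of types, the claim lets us keep just one chosen move with a maximal neighbourhood. So at most $m^5$ chosen moves determine the blocked set, and at most $(km+1)^{m^5}$ blocked sets can occur for each $j$. Adding the blocked set to the state of the dynamic program, and never choosing a blocked move, gives a polynomial-time algorithm. ∎

For the lower bounds, an *$x\to y$ district* has three votes for $x$, two votes for $y$, and $\gamma=1$. Its only move transfers its weight from $x$ to $y$.

**Lemma 8.** *On unary input, PD-Rec is W[1]-hard in $m+B_\mathcal D$, and PD-Man with $B_\mathcal D=0$ is W[1]-hard in $m+B_\mathcal A$.*

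*Proof.* Every district in the recounting instance of Lemma 4 is unanimous. If its weight is set to its number of voters, PD coincides with PV. For manipulation, keep the baselines and replace each district of an arc from $x$ to $y$ by an $x\to y$ district of the same weight. Set $p=w$ and $B_\mathcal A=B$. Attacks now produce exactly the score vectors that recounts did. ∎

Lemmas 4 and 8 prove Theorem 2.

Finally, we show that a third recount makes PD-Man hard. The attacker will have to take almost every district, and the vertex districts that he leaves alone will form a vertex cover. An uncovered edge lets the defender recount that edge and its two endpoints, which brings $p$ and $b$ level, just behind $a$. This test works for only one value of the attacker's margin, so we add *guards* that punish every other value.

**Lemma 9.** *For all fixed $m\ge3$ and $r\ge3$, PD-Man with $m$ candidates, $B_\mathcal D=r$ and $B_\mathcal A=k$ is NP-hard on unary input.*

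*Proof.* Take a Vertex Cover instance with vertices $1,\dots,\nu$ and bound $\kappa\le\nu$. Put $S=4\nu^3$ and $\sigma_v=S+v+2\nu v^2$. Then $S<\sigma_v<2S$, and $\sigma_u+\sigma_v$ determines $\{u,v\}$. Put
$$G=100\nu S,\quad \tau=3G,\quad g=G+8S,\quad L=\tau-1-2g,\quad Q=\kappa(G+2S),\quad \mu=\tau+Q+3 .$$
Note that $1\le L\le g$ and $Q<(\kappa+1)G$.

**Districts:** We create the following $b\to p$ districts, and write $W$ for their total weight.

| Kind | Weight | Copies |
|---|---|---|
| vertex $v$ | $G+\sigma_v$ | $1$ |
| edge $uv$ | $G-\sigma_u-\sigma_v$ | $\mu$ |
| low guard | $g$ | $\mu$ |
| high guard $j$, for $1\le j\le Q$ | $\tau+4L+j$ | $\mu$ |
| unit | $1$ | $Q$ |

We also create $2W\ge\mu$ *transfer* districts, which are $a\to b$ districts of weight $L$. All these districts together form the *core*. Attacking a $b\to p$ district of weight $z$ has effect $(z,-z)$, and attacking a transfer district has effect $(L,2L)$.

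**True margins:** Set
$$X_0=\tau-1+Q-W-2WL,\qquad Y_0=-\tau-1-Q+W-4WL .$$
Then $Y_0<X_0<0$.

Lastly, add $r-3$ *baits*, which are $a\to b$ districts of weight $|Y_0|+2W$. If an attacked bait is not recounted, then $Y>\max(0,X)$ and $b$ wins. All numbers are polynomially bounded.

**Recounts:** Given an attack, let $E$ be $\tau+Q$ minus the total weight of the unattacked core districts. Let $q$ be the number of unattacked transfer districts. Once the baits are undone, the margins are $(E-1,\,-E-1-3qL)$.

Suppose the defender also undoes $t$ attacked transfer districts, and attacked $b\to p$ districts of total weight $z$. Then $a$ wins if
$$z-2tL\le E\le z+tL .\tag{4}$$
When $q=0$, this condition is also necessary.

**Forward Direction.** The vertex districts of a cover of size at most $\kappa$ weigh at most $Q$. Leave these unattacked, along with enough unit districts to reach weight exactly $Q$, and attack all other core districts and all baits. Then $E=\tau$ and $q=0$. Recounting just the baits elects $p$.

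A recount that elects $a$ must consist of all the baits and at most three core districts satisfying (4). There are three cases.

- One of the core districts is a high guard. Then $t\le2$, so $z-2tL>\tau$.
- None is a high guard, and either there are fewer than three or one is a unit or transfer district. Then $z+tL\le2g+L<\tau$.
- There are three, each a vertex district, an edge district or a low guard. Then (4) requires their deviations from $G$ to sum to zero. These deviations lie in $(S,2S)$, $(-4S,-2S)$ and $\{8S\}$, respectively. The only possibility is two vertices and the edge joining them. This is excluded because the unattacked vertices form a cover.

So the attack succeeds.

**Reverse Direction.** Fix a successful attack. A recount that elects $p$ undoes all attacked baits, and undoing core districts only lowers $X$. Hence $1\le E\le\tau+Q$. Fewer than $\tau+Q$ core districts are unattacked. So at least three transfer districts are attacked, as are at least three copies of every edge district and of every guard.

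After undoing the baits, the defender has at least three recounts left. By (4), she can elect $a$ in the following cases.

| Recount | Elects $a$ when |
|---|---|
| three transfer districts | $1\le E\le3L$ |
| one transfer district and two low guards | $2g-2L\le E\le\tau-1$ |
| two transfer districts and high guard $j$ | $E=\tau+j$ |

Since $2g-2L=48S+2\le3L$, only $E=\tau$ remains. The unattacked core districts therefore weigh exactly $Q$, so they include at most $\kappa$ vertex districts.

If both endpoints of an edge were attacked, recounting them together with a copy of that edge would give $t=0$ and $z=\tau$, electing $a$. Hence the unattacked vertices form a cover. ∎

Propositions 3 and 7 and Lemma 9, together with membership in NP, prove Theorem 1(2).

## 5 Concluding Remarks

On unary input with the number of candidates as the parameter, the two players face different complexities. Recounting is in XP [5] and is W[1]-hard. Manipulation is NP-complete already for three candidates, from two recounts onwards under PV and from three onwards under weighted PD. Unless P = NP, neither recount threshold can be lowered for any fixed number of candidates.

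Both NP-hardness proofs make the attacker change many districts. We leave open whether three-candidate manipulation, with unary input and a fixed number of recounts above these thresholds, is fixed-parameter tractable in $B_\mathcal A$. It would also be useful to reduce the exponent in Proposition 7.
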